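\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}_0}
\newcommand{\tn}[1]{^{(#1)}}
\newcommand{\DD}{^{\mathrm{DD}}}
\newcommand{\SL}{^{\mathrm{SL}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Robust Detection and Social Learning in Tandem Networks:
A Proof by Moving the Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents in tandem who test a binary hypothesis from contaminated
observations. Ho, Tay, Quek and Chong showed that Huber's least favorable
distributions are the worst case for every sequence of likelihood ratio tests
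built from them, so that robust decentralized detection and robust social
learning reduce to their classical versions. We give a short proof that uses
only the formula for these distributions. Moving each outlier to a point of
maximal likelihood ratio produces the least favorable distribution under the
null hypothesis, and it cannot change any decision from 1 to 0. We then give
direct proofs of the conditions under which the minimax error of a long tandem
vanishes. For contamination that varies between agents, we show that the
sufficient condition of Ho et al.\ needs a correction, and we prove a
corrected version.
\end{abstract}

\section{Introduction}

In this paper, we give a simpler proof of the main theorem of Ho, Tay, Quek
and Chong \cite{Ho} on robust hypothesis testing in a tandem network. In such
a network, each agent combines a private observation with one bit from its
predecessor and passes one bit on. In \emph{decentralized detection}, the
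rules are designed together to serve the last agent. In \emph{social
learning}, each agent attends only to its own error. Any observation may be an
outlier of unknown distribution, and rules are judged by their worst-case
error.

The main result of \cite{Ho} is its Theorem 1, together with the minimax
consequence stated in its Theorem 2.\footnote{Statements and numbering from
\cite{Ho} refer to the arXiv version of January 2015.} It says that both
problems can be solved as if every observation followed the least favorable
distributions (LFDs) of the single-agent problem. The later results of
\cite{Ho} are built on this reduction.

\subsection{Related Work}

Huber \cite{Huber} constructed the LFDs for contamination classes and proved
that their likelihood ratio is stochastically extreme under the LFDs
themselves. This was extended to capacities in \cite{HS}; see \cite{FZP} for a
survey. Parallel networks are treated in \cite{VBP} and \cite{Gul}, using the
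fact that stochastic order is preserved by products or sums of independent
variables.

The proof in \cite{Ho}, which is the simplest that we know for the tandem,
carries that method from agent to agent. It is an induction resting on three
lemmas: Huber's inequalities, the product lemma of \cite{VBP}, and an ordering
of the message probabilities that is proved by a second induction. The minimax
consequence also invokes the optimality of likelihood ratio tests from
\cite{Tsi}.

Our ingredients have precedents. Monotone coupling is a standard tool
\cite{Lindvall}, and \cite{MP} applies it to finite-state tests with
adversarial Bernoulli inputs. The location of the least favorable outliers is
visible in Huber's construction. The observation that the likelihood ratio of
a message is a conditional mean, and so lies between the thresholds that
define the message, appears in the proof of \cite[Theorem III.2]{Gul}. Long
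tandems without contamination are studied in \cite{Cover,PA}. We use the relay
scheme of \cite{PA}, and an argument of improvement over imitation of the kind
found in \cite{PA,ADLO}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove the main theorem by comparing two runs of the network on one
probability space (Theorem \ref{thm:lfd}). Huber's inequalities and the
product lemma are not needed, and the second induction is replaced by one
line. No error probability is computed.

\item We deduce the minimax statement (Theorem \ref{thm:minimax}). Instead of
citing \cite{Tsi}, we include a short proof that an optimal sequence of
likelihood ratio tests exists.

\item As a supplement, we reprove Theorems 3 and 4 of \cite{Ho} and the
necessity part of its Theorem 5 (Theorems \ref{thm:dd} and \ref{thm:sl}). The
sufficiency part of its Theorem 5 is false as stated (Example \ref{ex}). We
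prove it when the two contaminations vanish along a common subsequence.
\end{enumerate}
We do not revisit the results of \cite{Ho} on agents who do not know their
positions.

Section \ref{sec:model} sets out the model, and Section \ref{sec:main}
contains the entire proof of the main result. Section \ref{sec:asym} treats
long tandems, with proofs in the Appendix. Section \ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

The hypotheses $H_0,H_1$ have priors $\pi_0,\pi_1>0$. The nominal
distributions $P_0^*,P_1^*$ are mutually absolutely continuous. We choose
everywhere positive densities $p_0^*,p_1^*$ for them and write
$L=p_1^*/p_0^*$. Under $H_i$ the observations $Y_1,Y_2,\dots$ are independent,
and $Y_k$ has an unknown law $P_{i,k}$ in
\[
\cP_{i,k}=\{(1-\epsilon_{i,k})P_i^*+\epsilon_{i,k}R :
R\text{ a probability measure}\}.
\]
Here $\epsilon_{i,k}\in[0,1)$, and $\cP_{0,k}$ and $\cP_{1,k}$ are disjoint. A
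draw from $R$ is called an \emph{outlier}. It makes no difference below
whether $R$ is required to be absolutely continuous.

Agent $k$ sends $U_k=\phi_k(Y_k,U_{k-1})\in\{0,1\}$, where $U_0=0$, and may
use an independent private coin. Given rules
$\phi\tn{k}=(\phi_1,\dots,\phi_k)$ and laws
$P_i\tn{k}=P_{i,1}\times\dots\times P_{i,k}$, let $P_{F,k}$ be the probability
that $U_k=1$ under $H_0$, and $P_{M,k}$ the probability that $U_k=0$ under
$H_1$. The worst-case error of agent $k$ is
\begin{equation}\label{eq:worst}
\pi_0\sup_{P_0\tn{k}}P_{F,k}(\phi\tn{k},P_0\tn{k})
+\pi_1\sup_{P_1\tn{k}}P_{M,k}(\phi\tn{k},P_1\tn{k}).
\end{equation}
In decentralized detection, \eqref{eq:worst} with $k=N$ is denoted by
$P_N\DD$ and is minimized over all $N$ rules. In social learning, it is
denoted by $P_k\SL$ and is minimized over $\phi_k$ with the earlier rules
fixed.

As in \cite{Huber,Ho}, the LFDs $Q_{i,k}\in\cP_{i,k}$ are defined by the
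densities
\begin{equation}\label{eq:lfd}
q_{0,k}=(1-\epsilon_{0,k})\max\{p_0^*,\,p_1^*/c_k''\},\qquad
q_{1,k}=(1-\epsilon_{1,k})\max\{p_1^*,\,c_k'p_0^*\}.
\end{equation}
The constants $0\le c_k'<c_k''\le\infty$ make both integrals equal to one,
with $c_k'=0$ if $\epsilon_{1,k}=0$ and $c_k''=\infty$ if $\epsilon_{0,k}=0$.
Thus $\ell_k=q_{1,k}/q_{0,k}$ is obtained by clipping $L$ to $[c_k',c_k'']$
and multiplying by a positive constant.

Let $\bQ_i$ denote probability when every $Y_k$ has law $Q_{i,k}$, and let
$\E$ denote expectation under $\bQ_0$. For given rules, put
\[
\alpha_k=\bQ_0(U_k=1),\qquad \beta_k=\bQ_1(U_k=0),\qquad
e_k=\pi_0\alpha_k+\pi_1\beta_k .
\]
The likelihood ratios of the message and of the data of agent $k$ are
\[
\lambda_k(u)=\frac{\bQ_1(U_k=u)}{\bQ_0(U_k=u)},\qquad
\Lambda_k=\ell_k(Y_k)\,\lambda_{k-1}(U_{k-1}),
\]
where $\lambda_k\equiv1$ if $U_k$ is almost surely constant.

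A rule is \emph{monotone} if, for each value of the coin, $U_k$ is a
nondecreasing function of $\ell_k(Y_k)$ and $U_{k-1}$. A \emph{likelihood
ratio test} (LRT) with threshold $t\in[0,\infty]$ sends 1 if $\Lambda_k>t$ and
0 if $\Lambda_k<t$. Ties may be settled by any monotone rule, such as a
constant, a coin toss, or repetition of $U_{k-1}$. The functions $\ell_k$ and
$\lambda_{k-1}$ are part of the design, and do not change with the actual laws
of the observations.

\section{Robust Learning in a Finite Tandem}\label{sec:main}

We first show that the LFDs are the worst case for LRTs. We then show that
LRTs are the best rules against the LFDs.

\begin{theorem}[{\cite[Theorem 1]{Ho}}]\label{thm:lfd}
Let $\phi\tn{N}$ be a sequence of LRTs with arbitrary thresholds or, more
generally, a sequence of monotone rules. Then, for all choices of
$P_{i,k}\in\cP_{i,k}$,
\begin{equation}\label{eq:main}
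P_{F,N}(\phi\tn{N},P_0\tn{N})\le\alpha_N,\qquad
P_{M,N}(\phi\tn{N},P_1\tn{N})\le\beta_N .
\end{equation}
\end{theorem}

\begin{IEEEproof}
If agent $k$ uses an LRT with threshold $t$, then either $\lambda_k\equiv1$ or
\begin{equation}\label{eq:order}
\lambda_k(0)=\E[\Lambda_k\mid U_k=0]\le t\le
\E[\Lambda_k\mid U_k=1]=\lambda_k(1).
\end{equation}
In both cases $\Lambda_{k+1}$ is nondecreasing in $U_k$. As
$\lambda_0\equiv1$, every rule in a sequence of LRTs is monotone.

By \eqref{eq:lfd}, $q_{0,k}$ exceeds $(1-\epsilon_{0,k})p_0^*$ only where
$L>c_k''$. In other words, the outliers of $Q_{0,k}$ fall where $\ell_k$ is
maximal. Independently for each $k$, generate $Y_k\sim P_{0,k}$ as an outlier
with probability $\epsilon_{0,k}$ and as a draw from $P_0^*$ otherwise, and
run the network. Now redraw each outlier from the outlier law of $Q_{0,k}$,
keep the other observations and the coins, and run the network again. The
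second run has law $\bQ_0$. No $\ell_k(Y_k)$ has decreased, so by monotonicity
no $U_k$ has decreased. This is the first inequality.

Likewise, the outliers of $Q_{1,k}$ fall in $\{L<c_k'\}$, where $\ell_k$ is
minimal. Redrawing the outliers under $H_1$ therefore increases no $U_k$,
which is the second inequality.
\end{IEEEproof}

To optimize against the LFDs, suppose that agent $k$ receives a bit with error
pair $z=(\alpha,\beta)$ and, when the bit is $u$, sends 1 if $Y_k\in A_u$. Then
\begin{equation}\label{eq:step}
\alpha_k=(1-\alpha)Q_{0,k}(A_0)+\alpha Q_{0,k}(A_1),\qquad
\beta_k=\beta Q_{1,k}(A_0^c)+(1-\beta)Q_{1,k}(A_1^c).
\end{equation}
Fix weights $w_0,w_1\ge0$. Minimizing the integrands pointwise shows that
$w_0\alpha_k+w_1\beta_k$ is smallest, even among randomized rules, for
\begin{equation}\label{eq:sets}
A_0=\{w_1\beta\ell_k>w_0(1-\alpha)\},\qquad
A_1=\{w_1(1-\beta)\ell_k\ge w_0\alpha\}.
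\end{equation}
Any LRT with threshold $w_0/w_1$ (read as $\infty$ if $w_1=0$) attains the
same minimum, namely
\begin{equation}\label{eq:G}
G_k(z)=\E\min\{w_0\alpha,\,w_1(1-\beta)\ell_k(Y_k)\}
+\E\min\{w_0(1-\alpha),\,w_1\beta\ell_k(Y_k)\}.
\end{equation}
The next fact is classical \cite{Tsi}, and we prove it for completeness.

\begin{lemma}\label{lem:lrt}
For all $N\ge0$ and $w_0,w_1\ge0$, some sequence of LRTs minimizes
$w_0\alpha_N+w_1\beta_N$ over all sequences of rules.
\end{lemma}

\begin{IEEEproof}
We use induction on $N$, the case $N=0$ being empty. Let $S$ be the set of
achievable pairs $(\alpha_{N-1},\beta_{N-1})$, and let $z=(\alpha,\beta)$
minimize the continuous function $G_N$ on the closure of $S$. No sequence of
rules does better than $G_N(z)$. Complementing the bit leaves $G_N$ unchanged,
so we may assume $\alpha+\beta\le1$. The sets \eqref{eq:sets} for $z$ then
satisfy $A_0\subseteq\{w_1\ell_N>w_0\}\subseteq A_1$.

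Freeze these sets. By \eqref{eq:step}, the weighted error becomes an affine
function $F\ge G_N$ of the incoming pair, with nonnegative coefficients
$w_iQ_{i,N}(A_1\setminus A_0)$. By induction, some sequence of $N-1$ LRTs has
an error pair $z'$ that minimizes $F$ on $S$, and hence on its closure. Thus
$G_N(z')\le F(z')\le F(z)=G_N(z)$, and appending an LRT with threshold
$w_0/w_1$ gives an optimal sequence.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorem 2]{Ho}}]\label{thm:minimax}
The LFD error $e_N$ is minimized by a sequence of LRTs, and every such
minimizer also minimizes $P_N\DD$. Likewise, the agents can choose LRTs one
after another so that each minimizes $e_k$ given the earlier rules, and each
rule so chosen minimizes $P_k\SL$. In both problems the minimax error equals
the LFD error.
\end{theorem}

\begin{IEEEproof}
Existence follows from Lemma \ref{lem:lrt} in the first problem, and by taking
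the threshold $\pi_0/\pi_1$ in the second. If $\phi_*$ is a minimizing
sequence of LRTs and $\phi$ is any sequence, then
\[
P_N\DD(\phi_*)=e_N(\phi_*)\le e_N(\phi)\le P_N\DD(\phi),
\]
where the equality is Theorem \ref{thm:lfd}. For social learning, use the same
line with $N=k$ and with $\phi$ differing from $\phi_*$ only in its last rule.
\end{IEEEproof}

\begin{remark}
The minimizers in Theorem \ref{thm:minimax} are taken to be LRTs, as they are
in the proof in \cite{Ho}. Some convention on ties is unavoidable. For $N=1$,
$\epsilon_{0,1}>0$ and $\pi_0/\pi_1=\max\ell_1$, sending 1 exactly on a subset
of $\{L>c_1''\}$ always minimizes $e_1$. This rule is not minimax if the
subset carries some but not all of the outlier mass of $Q_{0,1}$, since all
outliers could be placed in it.
\end{remark}

\begin{remark}
Contamination was used only to order the values $\ell_k(Y_k)$ in the two runs.
Suppose that general classes contain a mutually absolutely continuous pair
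whose likelihood ratio is stochastically largest over $\cP_{0,k}$ under
$Q_{0,k}$ and stochastically smallest over $\cP_{1,k}$ under $Q_{1,k}$, as in
\cite{HS,VBP}. Evaluating the two quantile functions of $\ell_k(Y_k)$ at one
uniform variable gives the same ordering, so both theorems hold for such
classes too.
\end{remark}

\section{Asymptotic Learning in Long Tandems}\label{sec:asym}

We now ask when the minimax error tends to zero. The answer depends on
\[
\delta_{0,k}=\max\{\epsilon_{0,k},\,\essinf 1/L\},\qquad
\delta_{1,k}=\max\{\epsilon_{1,k},\,\essinf L\},
\]
both of which lie in $[0,1]$. Note that $\delta_{0,k}=0$ exactly when
$\epsilon_{0,k}=0$ and $\log L$ is unbounded above. Similarly,
$\delta_{1,k}=0$ exactly when $\epsilon_{1,k}=0$ and $\log L$ is unbounded
below.

\subsection{Identical Uncertainty Classes}

\begin{theorem}[{Decentralized detection, \cite[Theorem 3]{Ho}}]\label{thm:dd}
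Suppose that all agents have the same classes, and write
$\delta_i=\delta_{i,k}$. Then $\min P_N\DD\to0$ if and only if $\delta_0=0$ or
$\delta_1=0$. Moreover, $\min P_N\DD\ge\min\{\pi_0\delta_0,\pi_1\delta_1\}$
for every $N$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:dd}.
\end{IEEEproof}

In social learning, the error vanishes if and only if $\delta_0=\delta_1=0$.
This is \cite[Theorem 4]{Ho}, and it is a special case of the next result.

\subsection{Varying Uncertainty Classes}

\begin{theorem}[Social learning]\label{thm:sl}
Suppose that each agent in turn chooses any rule that minimizes $P_k\SL$.
\begin{enumerate}
\item[(a)] If $P_k\SL\to0$, then
$\liminf_k\delta_{0,k}=\liminf_k\delta_{1,k}=0$.
\item[(b)] If $\liminf_k(\delta_{0,k}+\delta_{1,k})=0$, then $P_k\SL\to0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:sl}.
\end{IEEEproof}

Theorem 5 of \cite{Ho} asserts that the condition in (a) is also sufficient,
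so that the two contaminations may vanish along different subsequences. This
is not so.

\begin{example}\label{ex}
Let $P_i^*=\mathcal N(i,1)$. Let $(\epsilon_{0,k},\epsilon_{1,k})$ be
$(0,1-4^{-k})$ for odd $k$ and $(1-4^{-k},0)$ for even $k$. Since $\log L$ is
unbounded in both directions, the classes are disjoint and the condition in
(a) holds. For odd $k$, the two classes contain $P_0^*$ and
$4^{-k}P_1^*+(1-4^{-k})P_0^*$ respectively, and these are within total
variation distance $4^{-k}$. A symmetric choice works for even $k$. The
resulting product laws are within distance $\sum_{k\ge1}4^{-k}=1/3$. Hence
$P_{F,k}+P_{M,k}\ge2/3$ for every $k$, whatever the rules.
\end{example}

\section{Conclusion}\label{sec:end}

The LFDs are the worst case for a tandem because their outliers take extreme
values of the likelihood ratio, while a chain of LRTs is a monotone function
of these values. The comparison holds for each realization. It therefore
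remains valid if an adversary chooses the values of the outliers after seeing
all other observations, and it applies to monotone rules on any acyclic
network. It does not show that monotone rules are optimal in networks where an
agent receives dependent messages.

\appendices
\section{Proofs of the Asymptotic Results}

Throughout, $G_k$ is given by \eqref{eq:G} with $w_i=\pi_i$.

\subsection{Range of the Likelihood Ratio}

\begin{lemma}\label{lem:range}
Under the LFDs, $\ell_k\ge\delta_{1,k}$ and $1/\ell_k\ge\delta_{0,k}$ almost
surely.
\end{lemma}

\begin{IEEEproof}
Suppose that $s<1$ and that $B=\{\ell_k\le s\}$ has positive probability.
Since $\sup\ell_k\ge1$, the set $B$ carries all the outliers of $Q_{1,k}$ and
none of those of $Q_{0,k}$. Hence $Q_{0,k}(B)\le P_0^*(B)$, and
\[
sQ_{0,k}(B)\ge Q_{1,k}(B)=(1-\epsilon_{1,k})P_1^*(B)+\epsilon_{1,k}
\ge\max\{\epsilon_{1,k},P_1^*(B)\}\ge\delta_{1,k}Q_{0,k}(B).
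\]
So $s\ge\delta_{1,k}$, which gives the first bound. The second follows by
exchanging the hypotheses.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:dd}}\label{app:dd}

Let $c=\min\{\pi_0\delta_0,\pi_1\delta_1\}$. We show by induction that
$e_k\ge c$ for all sequences of rules, starting from $e_0=\pi_1$. Let
$(\alpha,\beta)$ be the error pair of $U_{k-1}$. We may assume
$\alpha+\beta\le1$, by complementing this bit if necessary and letting agent
$k$ undo the change. Lemma \ref{lem:range} and $\E\ell_k(Y_k)=1$ give
\[
e_k\ge G_k(\alpha,\beta)\ge
\min\{\pi_0\alpha,\,c(1-\beta)\}+\min\{c(1-\alpha),\,\pi_1\beta\}.
\]
The right side is one of $e_{k-1}$, $\pi_0\alpha+c(1-\alpha)$,
$c(1-\beta)+\pi_1\beta$ and $c(2-\alpha-\beta)$. Each of these is at least
$c$. This proves the lower bound, and with it necessity.

For sufficiency, assume by symmetry that $\delta_0=0$, so that the common
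ratio $\ell=\ell_k$ is unbounded above. Given $t>0$, put
$p=Q_{1,1}(\ell>t^2)>0$ and $n=\lceil t/p\rceil$. Each of the first $n$ agents
sends 1 exactly when it receives 1 or observes $\ell>t^2$, and later agents
repeat what they receive. For $N\ge n$,
\[
\alpha_N\le np/t^2\le(t+1)/t^2,\qquad \beta_N=(1-p)^n\le\exp(-t).
\]
The rules are monotone, so by Theorem \ref{thm:lfd} these bounds hold in the
worst case. Letting $t\to\infty$ completes the proof.

\subsection{Proof of Theorem \ref{thm:sl}}\label{app:sl}

We first check that, whichever minimax rules the agents choose,
\begin{equation}\label{eq:greedy}
P_k\SL=e_k=G_k(\alpha_{k-1},\beta_{k-1}).
\end{equation}
Assume inductively that $U_{k-1}$ satisfies \eqref{eq:main} and that
$\lambda_{k-1}(0)\le\lambda_{k-1}(1)$; both hold for $U_0$. An LRT with
threshold $\pi_0/\pi_1$ is then a monotone rule for agent $k$. By
\eqref{eq:main}, its input bits under the actual laws and under the LFDs can
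be coupled in the order required in the proof of Theorem \ref{thm:lfd},
independently of the $k$th observations. That proof shows that the worst-case
error of this LRT is $G_k$. A minimax rule therefore has
$G_k\le e_k\le P_k\SL\le G_k$, which is \eqref{eq:greedy}. By
\eqref{eq:worst}, the equality $P_k\SL=e_k$ gives \eqref{eq:main} for $U_k$.
The equality $e_k=G_k$ forces the rule to agree almost surely with the LRT off
ties, so $\lambda_k(0)\le\lambda_k(1)$ as in \eqref{eq:order}. This completes
the induction.

(a) Suppose that $e_k\to0$ but, say, $\liminf_k\delta_{1,k}>0$. By Lemma
\ref{lem:range}, for all large $k$ we have
$\pi_1(1-\beta_{k-1})\ell_k>\pi_0\alpha_{k-1}$ almost surely. By
\eqref{eq:greedy}, agent $k$ then almost surely repeats a received 1, so
$\alpha_k\ge\alpha_{k-1}$. Since $\alpha_k\to0$, we get $\alpha_k=0$ for all
large $k$. Mutual absolute continuity of the LFDs then gives $\beta_k=1$, a
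contradiction.

(b) An agent can always repeat its input, so $e_k$ is nonincreasing by
\eqref{eq:greedy}. Suppose that $e_k\ge2\gamma>0$ for all $k$. The hypothesis
implies that $\log L$ is unbounded in both directions. Hence
$A=\{\gamma L>\pi_0\}$ and $B=\{\pi_1L<\gamma\}$ have positive probability,
and
\begin{equation}\label{eq:gain}
\gamma P_1^*(A)-\pi_0P_0^*(A)>0,\qquad \gamma P_0^*(B)-\pi_1P_1^*(B)>0.
\end{equation}
If $\pi_1\beta_{k-1}\ge\gamma$, agent $k$ could change a 0 into a 1 on $A$ and
otherwise repeat its input. By \eqref{eq:greedy},
\[
e_{k-1}-e_k\ge\gamma Q_{1,k}(A)-\pi_0Q_{0,k}(A).
\]
If not, then $\pi_0\alpha_{k-1}\ge\gamma$, and changing a 1 into a 0 on $B$
shows that
\[
e_{k-1}-e_k\ge\gamma Q_{0,k}(B)-\pi_1Q_{1,k}(B).
\]
Along a subsequence on which both contaminations vanish, these two lower
bounds converge to the positive numbers in \eqref{eq:gain}. This contradicts
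$e_{k-1}-e_k\to0$.

\end{document}
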